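# Every Connected Sparse Graph Fits Some Vector Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Hard Graphs, Degeneracy, Expanders, Expansive Motions

## Abstract

Daitch, Kelner and Spielman fit a *hard graph* to $n$ vectors in $\mathbb R^d$ by solving a convex quadratic program. They proved that some optimal graph has at most $(d+1)n$ edges, and that some optimal graph is planar when $d=2$. We prove a converse to their sparsity theorem: every connected graph of degeneracy $k\ge1$ is the unique hard graph of some vectors in dimension $10k+11$, with no added vertices. This dimension is optimal up to a constant factor for every such graph. We also show that their edge bound is tight up to an additive $2(d+1)^2$ for all $d\ge3$. Finally, vectors arbitrarily close to a line can force average degree $2d-o(1)$ for each fixed $d\geq 2$, and can force a bounded-degree expander in $\mathbb R^3$. All the examples are stable under small perturbations.

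## 1. Introduction

Suppose that a graph has been fit optimally to vectors $x_1,\dots,x_n\in\mathbb R^d$. We ask:

> "What can be said about the graph without seeing the vectors?"

We study this question for the construction of Daitch, Kelner and Spielman (2009). Give each unordered pair $ab$ of distinct vertices a weight $w_{ab}\ge0$. Write $d_a=\sum_b w_{ab}$ for the weighted degrees, $L$ for the Laplacian, and $X$ for the matrix with rows $x_a$. A *hard graph* of $X$ is a minimizer of

$$f(w)=\|LX\|_F^2=\sum_a\Big\|\sum_b w_{ab}(x_a-x_b)\Big\|^2$$

subject to $d_a\ge1$ for all $a$. Its edges are the pairs of positive weight. We say that $X$ *realizes* a graph $G$ if every configuration in some neighborhood of $X$ has exactly one hard graph, and its edges are those of $G$.

Daitch et al. proved that there is always a hard graph with at most $(d+1)n$ edges, and a planar one when $d=2$. They expected further combinatorial properties to emerge, and suggested that the average degree should be small for data near a low-dimensional manifold of low curvature. Other geometric graphs encourage such hopes. For instance, nearest-neighbor graphs in fixed dimension have separators of size $O(n^{1-1/d})$ (Miller et al., 1997).

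Our main result is that, for connected graphs and up to a constant factor in the dimension, sparsity is the only restriction. The *degeneracy* of $G$ is the least $k$ for which the vertices can be ordered so that each has at most $k$ earlier neighbors. Equivalently, it is the largest minimum degree of a subgraph. If $\dim G$ denotes the least dimension in which $G$ is realized, we prove that every connected $G$ with at least two vertices satisfies

$$k/2-1\ \le\ \dim G\ \le\ 10k+11 .$$

The first inequality follows from the argument of Daitch et al. The second is our construction.

We know of no earlier realization theorem for hard graphs. The follow-up work of (Cheng et al., 2018) concerns computing them on the line. For unit distance graphs, bounds on the dimension in terms of degrees appear in (Frankl et al., 2018). Our problem is less local, since the graph must be the support of a global optimum. We view the optimality conditions as constraints on an *expansive motion*, in the sense of (Connelly et al., 2003; Rote et al., 2003). To prescribe neighbors we use squares of polynomials, as in the classical proof that cyclic polytopes are neighborly (Gale, 1963).

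Section 2 explains how we certify a hard graph. Section 3 gives examples showing that the edge bound is nearly exact, that planarity gives way to expansion in three dimensions, and that closeness to a line does not keep the degree small. Section 4 proves the main theorem. All results concern exact hard graphs. We do not treat the soft variant or approximate optima.

## 2. Certifying the graphs

We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle u,v\rangle=\operatorname{Re}\sum_s u_s\bar v_s$. We write $e_a$ for a standard basis vector and $L^+$ for the pseudoinverse. For a connected graph, $LL^+e_a=e_a-\mathbf 1/n$.

### 2.1. Optimality

Given $X$ and $w$, let $y_a$ be the rows of $LX$, and define the *strain* of a pair by

$$S_{ab}=\langle y_a-y_b,\ x_a-x_b\rangle=\tfrac12\,\partial f/\partial w_{ab}.$$

We use two features of the strain throughout. For fixed weights it is a sum over the coordinates. Also, it vanishes on any set of vertices on which $y_a=Bx_a+u$ for a fixed skew-symmetric matrix $B$ and a fixed vector $u$.

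The next lemma is a strict form of the Karush–Kuhn–Tucker conditions used in (Daitch et al., 2009).

**Lemma 2.1.** *Let $w\geq 0$ have support $E(G)$, and let $z\in\mathbb R^n_{\ge0}$ have support $Z$. Suppose that*

1. *$d_a=1$ for $a\in Z$, and $d_a>1$ otherwise;*
2. *$S_{ab}=z_a+z_b$ on edges, and $S_{ab}>z_a+z_b$ on non-edges;*
3. *the only signed weighting $u$ of $E(G)$ with $L_uX=0$ and with weighted degree zero at every vertex of $Z$ is $u=0$.*

*Then $X$ realizes $G$.*

*Proof.* For feasible $w'$ with degrees $d'_a$, put $u=w'-w$. Then

$$f(w')-f(w)=\|L_uX\|_F^2+2\sum_{ab}w'_{ab}(S_{ab}-z_a-z_b)+2\sum_a z_a(d'_a-1).$$

Every term is nonnegative. If all vanish, condition 3 gives $u=0$. So $w$ is the unique optimum.

Now perturb $X$. Condition 3 persists, so $f$ remains a strictly convex quadratic on the affine space of weightings of $E(G)$ with degree one on $Z$. Its minimizer there varies continuously. At that minimizer, the vector of edge strains lies in the range of the fixed linear map $z'\mapsto(z'_a+z'_b)_{ab\in E(G)}$ on $\mathbb R^Z$, so it has a preimage near $z$. All strict inequalities persist, and the three conditions hold again. $\square$

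### 2.2. Perturbation

Let $\Phi=(\Phi_e)_{e\in I}$ be a finite list of real polynomials of degree at most two, and let $E\subseteq I$. A *regular solution for $E$* is a point at which $\Phi_e=0$ for $e\in E$, $\Phi_e>0$ for $e\notin E$, and the gradients of the $\Phi_e$ with $e\in E$ are linearly independent. The implicit function theorem gives the following.

**Lemma 2.2.** *If $\Phi$ has a regular solution in an open set, then so does every list whose coefficients are sufficiently close to those of $\Phi$.*

We find regular solutions by starting where all the polynomials vanish.

**Lemma 2.3.** *Let $\Phi(p)=0$, and partition $I$ into groups $I_1,\dots,I_s$. Suppose that for each $t$ the range of the derivative $D\Phi(p)$ contains a subspace $U_t$ such that*

- *its vectors vanish on $I_1\cup\dots\cup I_{t-1}$;*
- *its vectors take arbitrary prescribed values on $I_t\cap E$;*
- *one of its vectors is zero on $I_t\cap E$ and positive on $I_t\setminus E$.*

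*Then there are regular solutions for $E$ arbitrarily close to $p$.*

*Proof.* Prescribe any values on $E$, and treat the groups in order. At step $t$, add a vector of $U_t$ that corrects the values on $I_t\cap E$. Then add a large multiple of the vector in the third condition. The result has the prescribed values on $E$ and is positive elsewhere.

Hence the gradients indexed by $E$ are independent, and the common zero set of those polynomials is a manifold near $p$. Prescribing zeros gives a tangent vector to this manifold along which every other $\Phi_e$ has positive derivative. Follow a curve in the manifold with this tangent for a short time. $\square$

## 3. Limits of the known properties

We begin with the number of edges.

**Theorem 3.1.** *For every $d\ge3$ and $n\ge2d+3$, some $n$ vectors in $\mathbb R^d$ realize a graph with at least $(d+1)n-2(d+1)^2$ edges.*

*Proof.* Work in $\mathbf 1^\perp\subset\mathbb R^{d+1}$, and let $\Pi$ be the orthogonal projection onto it. Let $H$ be the complete graph on the *corners* $0,\dots,d$ with the edges $01$ and $23$ removed. Let $Q$ be the adjacency matrix of the two removed edges. Form $G$ by joining each *inner* vertex $j=d+1,\dots,n-d-2$ to every corner, and attaching a leaf $a'$ to each corner $a$. The inner vertices alone contribute $(d+1)(n-2d-2)$ edges.

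For small $\tau>0$, let $\beta_j$ be the positive multiple of

$$\big(1,\ \tau^2(\tfrac14-j^2),\ j\tau,\ j\tau,\ 0,\dots,0\big)$$

whose entries sum to one. Then $\beta_j^TQ\beta_l$ is a positive multiple of $\frac12-(j-l)^2$. For corners $a$ and inner vertices $j$, put

$$x_a=L_H^+e_a,\qquad v_a=-L_HQe_a,\qquad x_j=L_H^+\beta_j,\qquad v_j=L_HQ\beta_j .$$

Direct calculation gives

$$\begin{aligned}
\langle v_a-v_b,x_a-x_b\rangle&=2Q_{ab},\\
\langle v_j-v_a,x_j-x_a\rangle&=\beta_j^TQ\beta_j,\\
\langle v_j-v_l,x_j-x_l\rangle&=\beta_j^TQ\beta_j+\beta_l^TQ\beta_l-2\beta_j^TQ\beta_l .
\end{aligned}\tag{1}$$

The corners form a simplex with centroid $0$. The largest entry of $L_H^+e_a$ occurs only at $a$, because its Laplacian is negative elsewhere. Also $x_j=x_0+j\tau(x_2+x_3-2x_0)+O(\tau^2)$. So for small $\tau$, each $x_j-x_0$ is interior to the simplex, and

$$\langle e_a,x_a-x_u\rangle>0\quad\text{for every corner $a$ and non-leaf }u\ne a.\tag{2}$$

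Fix such a $\tau$. For small $\eta>0$, we arrange that $y_u=x_0+\eta v_u$ at every non-leaf $u$. Let the weights $w_{ja}$ be the barycentric coordinates of $x_j-x_0-\eta v_j$. They are positive, sum to one, and give the desired $y_j$. Give the edges of $H$ a large weight $W$ and the pendant edges weight one. Place $a'$ at $x_a+F_a$, where

$$F_a=W\Pi e_a+\sum_jw_{ja}(x_a-x_j)-x_0-\eta v_a .$$

This gives the desired $y_a$, and $y_{a'}=F_a$.

Set $z_a=0$, $z_j=\eta\beta_j^TQ\beta_j$ and $z_{a'}=S_{a'a}=\langle F_a-y_a,F_a\rangle$. Condition 1 of Lemma 2.1 holds for large $W$. By (1), condition 2 holds for pairs of non-leaves. As $W\to\infty$, the remaining non-edges satisfy

$$\begin{aligned}
S_{a'u}-z_{a'}-z_u&=W\langle e_a,\ x_a-x_u+\eta(v_a-v_u)\rangle+O(1),\\
S_{a'b'}-z_{a'}-z_{b'}&=2W^2/(d+1)+O(W).
\end{aligned}$$

By (2), both are positive if we choose $\eta$ small and then $W$ large.

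For condition 3, the degree constraints force a signed weighting to vanish on the pendant edges. At an inner vertex its values form an affine dependence among the corners, so they vanish. Affine independence then forces it to vanish on $H$. $\square$

We next consider vectors near a line.

**Theorem 3.2.** *Each of the following is realized by vectors that lie on a curve of arbitrarily small curvature, with consecutive vectors between $1/3$ and $2$ apart.*

*(a) For every $d\ge2$ and $n\ge d+3$, an $n$-vertex graph with $d(n-4)-\binom d2+3$ edges, in $\mathbb R^d$.*

*(b) Every member of some infinite family of expanders of maximum degree three, in $\mathbb R^3$.*

Here expansion means that every set $U$ of at most half the vertices has at least $c_0|U|$ outgoing edges, for an absolute constant $c_0>0$. Graphs realized in the plane are planar, so they have balanced separators of size $O(\sqrt n)$ (Lipton & Tarjan, 1979). By (b), separators of size $\Omega(n)$ may be needed one dimension higher.

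Both parts follow from one criterion.

**Theorem 3.3.** *Let $d\ge2$ and $N\ge1$. Let $H$ be a graph on $\{0,\dots,N\}$ containing the path $0,1,\dots,N$. Suppose that for each $c\in\{1,\dots,N\}$, some polynomial of degree at most $d$ is negative at $c$, zero at the neighbors $b<c$ of $c$, and positive at the other vertices $b<c$. Form $G$ by extending the path to $-1,0,\dots,N+2$. Then $G$ is realized in $\mathbb R^d$ by configurations arbitrarily close to the points*

$$-\tfrac12,\ 0,\ 1,\ \dots,\ N+1,\ N+\tfrac32$$

*of the first coordinate axis.*

*Proof.* Call $0,\dots,N+1$ the inner vertices. The hypothesis implies that each has at most $d$ lower-numbered neighbors.

*A configuration without inner strain.* Let $m=\lfloor(d-1)/2\rfloor$. For small $\theta>0$ and $s=1,\dots,m$, choose $\zeta_s\in\mathbb C$ with $1-(\zeta_s+\zeta_s^{-1})/2=is\theta$. For small $\epsilon>0$ and integers $j$, define

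$$\gamma(j)=(j,\ \epsilon j^2,\ \epsilon\zeta_1^j,\dots,\epsilon\zeta_m^j)\in\mathbb R^d,$$

omitting the second entry when $d$ is odd. Put $x_j=\gamma(j)$ for inner $j$, and

$$x_{-1}=\tfrac12(\gamma(-1)+\gamma(0)),\qquad x_{N+2}=\tfrac12(\gamma(N+1)+\gamma(N+2)).$$

For now, give the two end edges weight $1$, the other path edges weight $1/2$, and all other pairs weight $0$. For inner $j$,

$$y_j=\gamma(j)-\tfrac12\big(\gamma(j-1)+\gamma(j+1)\big)=Bx_j+u,$$

where $u$ is constant and $B$ multiplies the $s$th complex coordinate by $is\theta$ and the real coordinates by zero. So all inner strains vanish.

*Affine functions.* Let $\mathcal F$ be the space of real affine functions of $\gamma(j)$, viewed as sequences in $j$. It does not depend on $\epsilon$. It is the solution space of the recurrence with characteristic polynomial

$$(t-1)^{d+1-2m}\prod_s(t-\zeta_s)(t-\bar\zeta_s),$$

which tends to $(t-1)^{d+1}$ as $\theta\to0$. Parametrized by its first $d+1$ values, $\mathcal F$ therefore tends to the space of polynomials of degree at most $d$. Using Lemma 2.2, fix $\theta$ so small that

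- $\mathcal F$ interpolates arbitrary values at any $d+1$ or fewer inner vertices;
- for each $c\in\{1,\dots,N\}$, some member of $\mathcal F$ has the signs in the hypothesis;
- some member has the same signs as $(t-N)(t-N-1)$ on the inner vertices.

*Perturbing the configuration.* Take as variables $X$ and $z_1,\dots,z_N$, and put $z_0=z_{N+1}=0$. Let $\Phi$ list $S_{ab}-z_a-z_b$ for all inner pairs, together with $z_1,\dots,z_N$. It vanishes at our configuration when $z=0$. Let $E$ be the set of edges between inner vertices.

Fix an inner $c\geq 1$ and $q\in\mathbb R^d$. Move the $s$th complex column of $X$ with velocity $(L-is\theta I)^{-1}e_c$ times the corresponding entry of $q$. Move each real column with velocity $L^+e_c$ times the corresponding entry of $q$. The relation $y_j=Bx_j+\text{const}$ then continues to hold at every inner $j\ne c$, and its error at $c$ has derivative $q$. So inner strains avoiding $c$ stay zero, while $S_{bc}$ has derivative $\langle q,x_c-x_b\rangle$.

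Given $\varphi\in\mathcal F$, choose $q$ so that this derivative is $\varphi(b)-\varphi(c)$, and move $z_c$ with velocity $-\varphi(c)$. When $c=N+1$ we allow only those $\varphi$ with $\varphi(c)=0$. The derivative of $S_{bc}-z_b-z_c$ is now $\varphi(b)$. Let the $c$th group consist of the inner pairs $bc$ with $b<c$, together with $z_c$ if $c\le N$. By our choice of $\theta$, Lemma 2.3 gives a regular solution arbitrarily near the starting point.

*Completing the certificate.* Give the non-path edges of $G$ a small weight $\eta>0$. For $c=1,\dots,N$ in turn, adjust $w_{c,c+1}$ so that $d_c=1$. These changes are $O(\eta)$, so a regular solution persists by Lemma 2.2. The degrees $d_0$ and $d_{N+1}$ are near $3/2$.

Set $z_{-1}=S_{-1,0}$ and $z_{N+2}=S_{N+1,N+2}$. As $\epsilon$ and the later perturbations tend to zero, both tend to $1/4$. Moreover $S_{-1,j}-z_{-1}-z_j\to j/2$ for inner $j$, symmetrically at the other end, and $S_{-1,N+2}\to N+2$. So conditions 1 and 2 of Lemma 2.1 hold.

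A signed weighting as in condition 3 vanishes on the end edges. Each inner vertex, together with its lower inner neighbors, is affinely independent. Considering $c=N+1,N,\dots,1$ in turn shows that the weighting vanishes everywhere. $\square$

*Proof of Theorem 3.2.* For (a), take $N=n-4$, and join $c$ to $c-1$ and to $0,\dots,\min(c,d)-2$. Use the polynomial

$$(c-1-t)\prod_{b=0}^{\min(c,d)-2}(t-b).$$

Then $G$ has $3+\sum_{c=1}^N\min(c,d)=dN-\binom d2+3$ edges.

For (b), a random cubic graph is, with probability tending to one, Hamiltonian (Robinson & Wormald, 1992) and an expander (Bollobás, 1988). Number such a graph $0,\dots,N$ along a Hamilton cycle, and delete the edge $\{0,N\}$ to obtain $H$. Each $c\geq1$ has at most one lower neighbor $b$ besides $c-1$. Use $(c-1-t)(t-b)^2$, or $c-1-t$ if there is no such $b$. The deletion at most halves each cut, and the three added vertices change the expansion by at most a constant factor.

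In both cases, interpolate the small displacements from the axis by a polynomial. For fixed $n$, the resulting curve tends to a straight segment in $C^2$. $\square$

## 4. Realizing every connected graph

**Theorem 4.1.** *Let $G$ be a connected graph with $n\ge2$ vertices and degeneracy $k$. Then $G$ is realized in $\mathbb R^d$ for every $d\ge10k+11$. Conversely, if $G$ is the unique hard graph of vectors in $\mathbb R^d$, then $d\ge k/2-1$.*

The converse is the dimension count of Daitch et al., applied to subsets. Suppose a vertex set $U$ spans more than $(d+1)|U|$ edges. Then some nonzero signed weighting $u$ of those edges has $L_uX=0$ and all degrees zero, and adding a small multiple of $u$ gives a second optimum. So every subgraph has average degree at most $2(d+1)$, and $k\le2(d+1)$.

We turn to the construction. Two distinct points realize a single edge, so assume $n\ge3$.

Choose a vertex $o$ with at most $k+1$ neighbors such that $G'=G-o$ is connected. If $G$ has no cut vertex, a vertex of minimum degree will do. Otherwise, take an end block, remove its cut vertex, and choose a vertex of minimum degree in what remains of the block.

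Take a breadth-first spanning tree of $G'$, rooted at a neighbor of $o$. Write $p(a)$ for the parent of $a$, and $\ell(a)\in\{0,\dots,h\}$ for its level. Number the vertices of $G'$ as $0,\dots,n-2$ by nondecreasing level, and put $o=n-1$. Separately, fix a degeneracy order of $G'$. The word *earlier*, applied to vertices, refers to this second order.

The weights will decrease rapidly from each level to the next, and only $o$ will have $z_o>0$. Section 4.1 constructs coordinates that handle the pairs inside $G'$. Section 4.2 constructs coordinates that handle the pairs containing $o$ and add no strain elsewhere. Section 4.3 combines them.

### 4.1. Pairs inside $G'$

We first solve the problem in the limit where each level is infinitely heavier than the next. Fix distinct positive numbers $\omega_0,\dots,\omega_{n-2}$. Give the root a dummy parent $*$ on level $-1$. For positions $x_*,x_0,\dots,x_{n-2}$, put $v_a=\omega_a(x_a-x_{p(a)})$. For pairs of vertices of $G'$, define

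$$\sigma_{ab}=\begin{cases}\langle v_a-v_b,\ x_a-x_b\rangle&\text{if }\ell(a)=\ell(b),\\ \langle v_a,\ x_a-x_b\rangle&\text{if }\ell(a)<\ell(b).\end{cases}$$

Like the strain, $\sigma$ is translation invariant and additive over coordinates.

**Lemma 4.2.** *With positions in $\mathbb R^{8k+10}$, the list $\sigma$ has a regular solution for $E(G')$ in which each vertex, together with its earlier neighbors, is affinely independent.*

*Proof.* Call a pair *near* if its levels differ by at most one. The smaller of the two is the *level of the pair*. Every edge of $G'$ is near. We treat the near pairs first, using four blocks of coordinates, each a copy of $\mathbb C^{k+1}$.

*A curve.* Let $\Lambda=\operatorname{diag}(1,\dots,k+1)$, and put

$$\xi(\omega)=\Big(\frac{s}{s+i\omega}\Big)_{s=1}^{k+1},\qquad D(\omega)=\prod_{s=1}^{k+1}(s^2+\omega^2).$$

Then $\omega\xi(\omega)=i\Lambda(\xi(\omega)-\mathbf 1)$. By partial fractions, the functions $\omega\mapsto\langle q,\xi(\omega)\rangle$ are exactly the $P/D$ with $P$ a real polynomial of degree at most $2k+1$. Consequently, for fixed $\omega_c$, the functions $\langle q,\xi(\omega_c)-\xi(\omega)\rangle$ are exactly the $P/D$ with $\deg P\le2k+2$ and $P(\omega_c)=0$.

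*The starting configuration.* Put $x_*=0$. In block $j\in\{0,1,2,3\}$, place $a$ at

$$\#\{t:\ 0\le t<\ell(a),\ t\equiv j \bmod 4\}\cdot\mathbf 1,$$

and add $\xi(\omega_a)$ if $\ell(a)\equiv j \pmod 4$. Thus for each level $\ell\in\{0,\dots,h\}$, block $\ell\bmod4$ has the following form after a translation:

$$x_a=\begin{cases}0&\text{on levels }\ell-3,\ \ell-2,\ \ell-1,\\ \xi(\omega_a)&\text{on level }\ell,\\ \mathbf 1&\text{on levels }\ell+1,\ \ell+2,\ \ell+3.\end{cases}\tag{3}$$

In this block, every $a$ on level $\ell$ satisfies

$$v_a=i\Lambda(x_a-\mathbf 1).\tag{4}$$

Each block $j$ contributes zero to $\sigma_{ab}$ for a near pair of level $t$. If $t\equiv j$, this follows from (3) and (4), as $i\Lambda$ is skew. If $t+1\equiv j$, then $v$ vanishes on level $t$. Otherwise $x_a=x_b$ in the block.

*Changing the pairs at one vertex.* Fix a vertex $c$ and a level $\ell\in\{0,\dots,h\}$ with $|\ell-\ell(c)|\le1$. Work in block $\ell\bmod 4$, translated as in (3). Move $x_c$ by $\tau q$, where $q\in\mathbb C^{k+1}$. If $\ell(c)=\ell-1$, also move each child $a$ of $c$ by $\tau\omega_a(\omega_aI-i\Lambda)^{-1}q$. In every case, (4) continues to hold at all $a\ne c$ on level $\ell$.

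Every near pair avoiding $c$ keeps $\sigma_{ab}=0$:

- On levels $\ell-2$ and $\ell-1$, the vectors $v$ that enter $\sigma_{ab}$ stay zero.
- On level $\ell$, equation (4) applies, and an endpoint on level $\ell+1$ stays at $\mathbf 1$.
- On levels $\ell+1$ and $\ell+2$, both endpoints stay at $\mathbf 1$.
- On the other levels, $\sigma_{ab}$ involves no moved point.

For $b\ne c$ on level $\ell$, the derivative at $\tau=0$ is

$$\dot\sigma_{bc}=\begin{cases}-\omega_b\langle q,\xi(\omega_b)\rangle&\text{if }\ell=\ell(c)-1,\\ \langle(\omega_cI-i\Lambda)q,\ \xi(\omega_c)-\xi(\omega_b)\rangle&\text{if }\ell=\ell(c),\\ -\omega_c\langle q,\xi(\omega_b)\rangle&\text{if }\ell=\ell(c)+1.\end{cases}\tag{5}$$

For a near pair $bc$ with $\ell(b)<\ell$, the derivative is zero. Indeed, if $\ell(b)<\ell(c)$, then $v_b$ stays zero. Otherwise $\ell(b)=\ell(c)=\ell-1$, and $\sigma_{bc}=\omega_c\tau^2\|q\|^2$.

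Let the group $(c,\ell)$ consist of the pairs $bc$ with $b$ earlier than $c$ and on level $\ell$. Order the groups by the degeneracy order of $c$, and then by increasing $\ell$. We have shown that the derivatives constructed for $(c,\ell)$ vanish on all preceding groups.

Let $R$ be the set of earlier neighbors of $c$ on level $\ell$, so that $|R|\le k$. By polynomial interpolation, (5) takes arbitrary values on $R$. Now take

$$P(\omega)=\prod_{b\in R}(\omega-\omega_b)^2,$$

multiplied by $(\omega-\omega_c)^2$ when $\ell=\ell(c)$. The corresponding $q$ makes (5) zero on $R$ and positive on the rest of the group. Lemma 2.3 therefore gives regular solutions for the near pairs, arbitrarily close to the starting configuration.

*Affine independence.* Suppose that a vertex and its earlier neighbors have an affine dependence in the starting configuration. They occupy at most three consecutive levels. Let $\ell$ be the largest level with a nonzero coefficient. Then (3) gives a linear dependence among at most $k+1$ vectors $\xi(\omega_b)$, which interpolation rules out. Independence persists nearby.

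*The other pairs.* Append one complex coordinate, equal to $0$ at $*$ and to $M\sum_{s=0}^{t}(i/2)^s$ on level $t$, where $M>0$. It contributes nothing within a level. If $\ell(a)=t$ and $\ell(b)=t+g$ with $g\geq1$, it contributes

$$-\omega_aM^24^{-t}\operatorname{Re}\sum_{s=1}^g(i/2)^s .$$

This is zero for $g=1$ and positive for $g\ge2$. For large $M$, all pairs that are not near become positive, and the near pairs are unchanged. The dimension is $4\cdot2(k+1)+2=8k+10$. $\square$

### 4.2. Pairs containing $o$

Let $A$ be the set of neighbors of $o$ other than the root, so that $|A|\le k$. Add the edge $\{o,0\}$ to the spanning tree, and put $p(o)=0$. Give the edge $\{a,p(a)\}$ weight $w_a$, where

$$w_o=1,\qquad w_a\ge\rho\,w_{a+1}\quad(1\le a\le n-2).\tag{6}$$

Let $L$ be the Laplacian of this tree. For $\kappa\in\mathbb R^A$, define functions on the vertices by

$$g_0=L^+e_o,\qquad g_a=\operatorname{Re}\,(L+iw_aI)^{-1}e_o\quad(a\in A),\qquad g=g_0+\sum_{a\in A}\kappa_ag_a .$$

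**Lemma 4.3.** *There is a $\rho>1$, depending only on the numbered tree and on $A$, such that whenever (6) holds, the affine map*

$$\kappa\mapsto\big(g(0)-g(j)\big)_{j=1}^{n-2}$$

*has a regular solution for $A$ with every $\kappa_a>0$.*

*Proof.* All limits are taken as $\rho\to\infty$, uniformly over weights satisfying (6). Put

$$b_j=e_j-e_{p(j)},\qquad u_a=e_a-\frac1a(e_0+\dots+e_{a-1}).$$

Fix $a\in A$. The span $V$ of $b_1,\dots,b_{a-1}$ consists of the vectors of sum zero supported on $\{0,\dots,a-1\}$. The projection of $b_a$ onto $V^\perp$ is $u_a$. Write

$$L/w_a+iI=\sum_{j<a}\frac{w_j}{w_a}b_jb_j^T+b_ab_a^T+iI+O(1/\rho)$$

in block form with respect to $V\oplus V^\perp$. The inverse of the $V$ block is $O(1/\rho)$, the off-diagonal blocks are bounded, and the $V^\perp$ block tends to the invertible matrix $u_au_a^T+iI$. Block inversion gives

$$\operatorname{Re}\,(L/w_a+iI)^{-1}\longrightarrow\frac{u_au_a^T}{1+\|u_a\|^4}.$$

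We have $Le_o=e_o-e_0$ and $u_a^T(e_o-e_0)=1/a$. So after multiplying $g_a$ by $a(1+\|u_a\|^4)w_a$, which only rescales $\kappa_a$, we have $Lg_a\to u_a$.

Let $C_j$ consist of $j$ and its descendants. The sum of $Lg$ over $C_j$ is $w_j(g(j)-g(p(j)))$. The other edges on the path from $j$ to the root are at least $\rho$ times heavier than $w_j$. Summing along this path shows that, for $1\le j\le n-2$,

$$w_j\big(g(0)-g(j)\big)\longrightarrow\phi_j(\kappa):=\sum_{l\in C_j}\Big(\frac1n-\sum_{a\in A}\kappa_au_a(l)\Big),$$

coefficientwise as affine functions of $\kappa$. Writing $\kappa_j=0$ for $j\notin A$, we have

$$\phi_j=\Big[\frac1n+\sum_{a>j}\frac{\kappa_a}{a}+\sum_{c:\,p(c)=j}\phi_c\Big]-\kappa_j .$$

The bracket depends only on the $\kappa_a$ with $a>j$. Proceed from $j=n-2$ down to $1$, and set $\kappa_j$ equal to the bracket whenever $j\in A$. By induction, every bracket is positive. Hence $\kappa_j>0$ and $\phi_j=0$ for $j\in A$, while $\phi_j>0$ for $j\notin A$. The Jacobian on $A$ is triangular with diagonal $-1$, so this solution is regular. Lemma 2.2 finishes the proof. $\square$

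### 4.3. Combining the coordinates

*Proof of Theorem 4.1.* Fix $\rho$ from Lemma 4.3, and apply Lemma 4.2 with $\omega_a=\rho^{-a}$. We choose three further parameters in order: $T$ large, $\eta$ small, and $K$ large.

*Tree weights.* Put $w_o=1$ and $w_a=T^{h+1-\ell(a)}\omega_a$ for $1\le a\le n-2$. These satisfy (6) for large $T$. Keep $x_*,x_0,\dots,x_{n-2}$ as the variables, and set $x_o=x_0-T^{h+1}v_0$. Every vertex $a$ of $G'$ then has

$$y_a=T^{h+1-\ell(a)}\Big(v_a-\frac1T\sum_{c\ne o:\ p(c)=a}v_c\Big).$$

So for $\ell(a)\le\ell(b)$, the quadratic form $T^{\ell(a)-h-1}S_{ab}$ tends coefficientwise to $\sigma_{ab}$. By Lemma 2.2, we may fix $T$ so that the strains inside $G'$ have a regular solution for $E(G')$, with the affine independence of Lemma 4.2.

*The remaining weights.* Give every non-tree edge of $G$ weight $\eta>0$, and lower the weight of $\{o,0\}$ to $1-|A|\eta$. Then $d_o=1$, and every other degree is at least $\rho>1$. From now on, $L$ is the Laplacian of these weights, and $g_0$ and the $g_a$ are defined using it. They vary continuously with $\eta\geq0$, since the graph stays connected. For small $\eta$, Lemma 2.2 preserves both the solution just found and the conclusion of Lemma 4.3. Fix $\eta$ and these $8k+10$ coordinates, and let $J_j$ be their contribution to $S_{oj}$.

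*The remaining coordinates.* For positive $\kappa_a$, append to $X$ the real column $\sqrt K\,L^+e_o$ and the complex columns

$$\sqrt{K\kappa_a}\,(L+iw_aI)^{-1}e_o\qquad(a\in A).$$

In the real column, $y=\sqrt K(e_o-\mathbf 1/n)$. In the column for $a$, we have $y=-iw_ax+\sqrt{K\kappa_a}\,e_o$. So the new columns add no strain inside $G'$, and they add $K(g(o)-g(j))$ to $S_{oj}$. Hence

$$\frac{S_{oj}-S_{o0}}K=g(0)-g(j)+\frac{J_j-J_0}K .$$

For large $K$, Lemmas 4.3 and 2.2 provide positive $\kappa_a$ for which this is zero when $j\in A$, and positive for all other $j\in\{1,\dots,n-2\}$.

*The certificate.* Put $z_o=S_{o0}$ and $z_a=0$ for $a\ne o$. Condition 2 of Lemma 2.1 holds. Moreover,

$$z_o=z_od_o=\sum_{ab}w_{ab}S_{ab}=\|LX\|_F^2>0,$$

because $G$ is connected and the points are not all equal. So condition 1 holds.

Let $u$ be a signed weighting as in condition 3. Its equations at $o$ give $\sum_{j\in A}u_{oj}(x_0-x_j)=0$. The matrix $(g_a(0)-g_a(j))_{a,j\in A}$ is nonsingular, by the regularity in Lemma 4.3. So $u_{oj}=0$ for $j\in A$, and the degree condition gives $u_{o0}=0$. Now take the vertices of $G'$ in reverse degeneracy order. At each one, affine independence forces $u$ to vanish on the edges to earlier neighbors. Thus $u=0$.

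By Lemma 2.1, $X$ realizes $G$. Its dimension is $8k+10+1+2|A|\le10k+11$, and appending zero coordinates preserves the certificate. $\square$

## 5. Conclusions and Future work

A family of connected graphs, each with at least one edge, is realized in a common dimension exactly when its degeneracy is bounded. Bounded dimension therefore gives no useful structure beyond sparsity once it is large enough, and small separators already fail in dimension three. Our examples use widely separated scales and some very light edges, and the curves in Theorem 3.2 depend on $n$. They leave room for structure theorems about random samples from a fixed manifold, or about the heavy edges alone.

We do not know the best constant in Theorem 4.1, or whether every connected cubic graph is realized in $\mathbb R^3$. We also leave open which planar graphs are realized in the plane, which disconnected graphs are realized at all, and whether the $\alpha$-soft graphs of Daitch et al. are equally unrestricted for fixed $\alpha$.
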